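# How Much Miscalibration Can Synthetic PIT Values Conceal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of $n$ probability forecasts for one real-valued observation. Wilkinson and Ferro proposed testing the calibration of such a sequence by checking that its synthetic probability integral transform (PIT) values are independent and uniform. We ask how badly calibrated the first forecast can be when this property holds exactly. The supremum of the probability that its PIT value is at most $t$ equals $t+t\log(1/t)$ when $n=2$, and for each fixed $n$ it is asymptotic to $t\log^{n-1}(1/t)/(n-1)!$ as $t\to0$. As $n$ grows, this PIT value can be exponentially small with probability tending to one, but not superexponentially small. If the synthetic PIT values need only be uniform, the supremum is exactly $\min\{1,(n!\,t)^{1/n}\}$. If they must also be $k$-wise independent, with $k<n$ fixed, it has order $t^{k/n}$. Every finite sequence of continuous, strictly increasing forecasts can be approximated in probability by a subsequence of one whose synthetic PIT values are independent and uniform. For forecasts of a binary observation, by contrast, this property is equivalent to auto-calibration.

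## 1. Introduction

A probability forecast for a real-valued observation, $Y$, can be represented by a random distribution function, $F$. When $F$ is continuous, its probability integral transform (PIT) value is $F(Y)$. If $F$ is calibrated then this value is uniformly distributed, so that, for example, the observation falls below the forecast's first percentile with probability $0.01$. When each forecast is made for a new observation, it is standard to check that the PIT values are independent and uniform ([3], [4]).

We shall consider *fixed-event* sequences, $(F_1,\ldots,F_n)$, whose terms are successive forecasts for a single observation. In [9], Nordhaus studies point forecasts of this kind through their revisions. In [10], Wilkinson and Ferro treat probability forecasts. They call the sequence *auto-calibrated* if each $F_i$ is the conditional distribution of $Y$ given $F_1,\ldots,F_i$. They draw an artificial observation from $F_{i+1}$ and compute its PIT value under $F_i$, using $Y$ itself at the last step. They show that under auto-calibration these 'synthetic' PIT values are independent and uniform, and they propose testing this property.

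They also show that the converse is false. In their Example 6.3 there are two forecasts, the synthetic PIT values are independent and uniform, and yet $F_1(Y)$ is not uniform. The discrepancy is small: $\mathbb P(F_1(Y)\le t)$ exceeds $t$ by less than $0.014$ over the range of $t$ for which they compute it. This leaves open how large such discrepancies can be, whether they accumulate along a sequence, and how much is gained by also testing subsequences, as they suggest.

For a single forecast, the weakness of a uniform PIT value is well understood ([7], [5]). In [6], Gneiting and Ranjan show that uniformity is equivalent to auto-calibration when there are two possible outcomes, but not when there are three. Another related line of work concerns the quantiles of one random distribution function with a given expectation. Their possible distributions are described by Benoît and Dubra [2], Yang and Zentefis [11], and Kolotilin and Wolitzky [8]. That problem corresponds to a single revision of the forecast, and we use its extremal construction as a building block.

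In this paper, we quantify the failure of the converse for sequences of any length. Let $p_n(t)$ be the supremum of the probability that the PIT value of $F_1$ is at most $t$, over sequences of length $n$ with independent and uniform synthetic PIT values. With $L=\log(1/t)$, we prove that

$$
t\sum_{j=0}^{n-1}\frac{L^j}{j!}\;\le\;p_n(t)\;\le\;t\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{L^j}{j!}.
$$

The left side is the distribution function of a product of $n$ independent uniform variables. The two sides agree when $n\le2$, and for every $n$ they have the same leading term as $t\to0$. With ten forecasts, the observation can fall below the first percentile of the first forecast with probability greater than $0.98$. No test applied to the synthetic PIT values has power above its size against such a forecaster, however many independent sequences are available. The reason is that synthetic PIT values cannot distinguish revisions that are unpredictable from the past from revisions that are unpredictable from the future.

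In section 2, we set out our notation and two lemmas. In section 3, we prove the bounds above. In section 4, we find what is lost when independence is weakened or dropped. In section 5, we consider subsequences, and in section 6 we prove that the converse does hold for binary observations. Examples and a discussion follow in sections 7 and 8. Logarithms are natural, and we enlarge the probability space whenever we need further independent variables.

## 2. Synthetically calibrated forecast sequences

In this section we recall synthetic PIT values and define the quantities that we shall bound.

For a distribution function $F$, write $F_-$ for its left limit, let $F^{-1}(u)=\inf\{y:F(y)\ge u\}$, and let

$$
Z(F,y,v)=(1-v)F_-(y)+vF(y).
$$

Let $F_1,\ldots,F_n$ be forecasts for a real-valued observation $Y$. Put $F_{n+1}(y)=\mathbf 1(Y\le y)$ and $\mathcal G=\sigma(F_1,\ldots,F_n,Y)$. Let $U_2,\ldots,U_{n+1},V_1,\ldots,V_n,V$ be independent and identically distributed (i.i.d.) $\mathcal U([0,1])$ variables, independent of all other variables under consideration. The synthetic PIT values, and the ordinary PIT value of the first forecast, are

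$$
Z_i=Z\big(F_i,F_{i+1}^{-1}(U_{i+1}),V_i\big)\quad(1\le i\le n),\qquad T=Z(F_1,Y,V).
$$

Note that $Z_1,\ldots,Z_n$ are always conditionally independent given $\mathcal G$.

We use three facts from [10].

- The sequence is auto-calibrated if and only if $\mathbb E[F_{i+1}(y)\mid F_1,\ldots,F_i]=F_i(y)$ for all $y$ and all $i\le n$ (their Proposition 2.4).
- Auto-calibration implies that $Z_1,\ldots,Z_n$ are i.i.d. $\mathcal U([0,1])$ (their Proposition 4.4).
- If $F_{i+1}=F_i$ then $Z_i$ is uniform conditionally on $\mathcal G$ (their Lemma 3.3). Repeating a forecast therefore just inserts an independent uniform variable among the synthetic PIT values.

**Definition 2.1.** Let $1\le k\le n$. The sequence $(F_1,\ldots,F_n)$ is *synthetically calibrated to order $k$* if any $k$ of $Z_1,\ldots,Z_n$ are i.i.d. $\mathcal U([0,1])$. When $k=n$ we say it is *synthetically calibrated*. For $t\in(0,1)$, let $p_{n,k}(t)$ be the supremum of $\mathbb P(T\le t)$ over all joint distributions of $(F_1,\ldots,F_n,Y)$ that are synthetically calibrated to order $k$. Let $p_n=p_{n,n}$.

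For an auto-calibrated sequence, $\mathbb P(T\le t)=t$. We consider only the lower tail of $T$, since reflecting the real line exchanges the two tails.

Our upper bounds follow the probabilities that successive forecasts give to one event. For continuous forecasts, $A_i$ below is the probability that $F_i$ gives to values below the upper $t$-quantile of $F_1$.

**Lemma 2.2.** *For any forecast sequence and any $t\in(0,1)$, there are $\mathcal G$-measurable variables $A_1,\ldots,A_{n+1}$ in $[0,1]$ such that $A_1=t$, $A_{n+1}=\mathbb P(T\le t\mid\mathcal G)$ and*

$$
\mathbb P(Z_i\le A_i\mid\mathcal G)\ge A_{i+1}\qquad(1\le i\le n).\tag{1}
$$

Our examples are built by choosing the forecast revisions. By a *revision* we mean a continuous, non-decreasing map of $[0,1]$ onto itself, which we also regard as a distribution function. We write $I$ for the identity map.

**Lemma 2.3.** *Let $F_1$ be a continuous, possibly random, distribution function. Let $R_1,\ldots,R_{n-1}$ be random revisions, and let $W$ be a random variable in $(0,1)$. Define*

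$$
F_{i+1}=R_i\circ F_i\quad(i<n),\qquad Y=F_n^{-1}(W).
$$

*Then $Z_i=R_i^{-1}(U_{i+1})$ for $i<n$, $Z_n=W$ and $T=R_1^{-1}\circ\cdots\circ R_{n-1}^{-1}(W)$. In particular, for $s,s_1,\ldots,s_n\in[0,1]$,*

$$
\mathbb P(Z_1\le s_1,\ldots,Z_n\le s_n)=\mathbb E\Big[\mathbf 1(W\le s_n)\prod_{i<n}R_i(s_i)\Big],\tag{2}
$$

$$
T\le s\iff W\le R_{n-1}\circ\cdots\circ R_1(s).\tag{3}
$$

Both lemmas are proved in the Appendix. The function $R_i$ in Lemma 2.3 is the revision $R(F_i,F_{i+1})$ of section 5 of [10].

## 3. The PIT value of the first forecast

In this section we construct synthetically calibrated sequences in which $T$ is very small, and then bound how small it can be.

If a random revision $R$ has expectation $I$, then Markov's inequality gives $\mathbb P(R^{-1}(z)\le s)\le s/z$. The bound is approached by concentrating mass $z$ near a uniformly chosen point of $[0,z]$; see Theorem 1 of [8]. We need a finite, strictly increasing version of that construction.

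**Lemma 3.1.** *Let $m\ge2$ be an integer and let $z\in(0,1)$. There are strictly increasing, piecewise linear revisions $R_{z,1},\ldots,R_{z,m}$, depending measurably on $z$, such that*

$$
\frac1m\sum_{j=1}^mR_{z,j}=I\qquad\text{and}\qquad R_{z,j}^{-1}(z)\le\frac{jz}{m-1}.
$$

*Proof.* Let $\theta=1-(1-z)/m$, so that $\max\{z,1-1/m\}<\theta<1$, and let $w=z/\theta<1$. Let $R_{z,j}$ have density $1$ on $(w,1]$, and density

$$
1-\theta+m\theta\,\mathbf 1\big((j-1)w/m<s\le jw/m\big)
$$

at $s\in(0,w]$. These densities are positive, integrate to $1$, and average to $1$ over $j$. Also $R_{z,j}(jw/m)\ge\theta w=z$, so $R_{z,j}^{-1}(z)\le jw/m\le jz/(m-1)$. ∎

We apply this lemma repeatedly, starting from the end of the sequence.

**Proposition 3.2.** *Let $F_1$ be a fixed continuous distribution function and let $m\ge2$. Let $W\sim\mathcal U([0,1])$ and let $J_1,\ldots,J_{n-1}$ be uniform on $\{1,\ldots,m\}$, all independent. There are an observation $Y$ and a synthetically calibrated sequence of continuous forecasts $(F_1,\ldots,F_n)$ for $Y$ such that*

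$$
T\le W\prod_{i=1}^{n-1}\frac{J_i}{m-1}.\tag{4}
$$

*If $F_1$ has a positive density then so does every $F_i$.*

*Proof.* Put $T_n=W$, and for $i=n-1,\ldots,1$ put

$$
R_i=R_{T_{i+1},J_i},\qquad T_i=R_i^{-1}(T_{i+1}).\tag{5}
$$

Define the forecasts and the observation as in Lemma 2.3. Then $T=T_1$, and Lemma 3.1 gives (4) and the statement about densities.

The variable $T_{i+1}$ and the revisions $R_{i+1},\ldots,R_{n-1}$ are functions of $W,J_{i+1},\ldots,J_{n-1}$. Since $J_i$ is independent of these variables,

$$
\mathbb E[R_i(s)\mid W,J_{i+1},\ldots,J_{n-1}]=s.\tag{6}
$$

On the right side of (2), average first over $J_1$, then over $J_2$, and so on, and finally over $W$. By (6) the result is $s_1\cdots s_n$. ∎

*Remark.* By Proposition 5.3 of [10], auto-calibration requires each revision to have expectation $I$ given the earlier forecasts. Equation (6) is a condition of the same form with time reversed.

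For the upper bound we cannot assume that the revisions are unpredictable in either direction. We know only the joint distribution of $Z_1,\ldots,Z_n$. We therefore construct a function of these values whose expectation is at least $\mathbb P(T\le t)$ for every forecast sequence.

**Proposition 3.3.** *Let $t\in(0,1)$ and $L=\log(1/t)$. Every synthetically calibrated sequence of length $n$ satisfies*

$$
\mathbb P(T\le t)\le t\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{L^j}{j!}.
$$

*Proof.* Define bounded, non-negative random functions $\Psi_1,\ldots,\Psi_n$ on $[0,1]$ as follows. For $z\le t$, let $\Psi_i(z)=1$ for every $i$. For $z>t$, let $\Psi_1(z)=0$ and

$$
\Psi_{i+1}(z)=\Psi_i(z)+\frac{\mathbf 1(Z_i\le z)}{z}\,\Psi_i(Z_i).\tag{7}
$$

The function $\Psi_i$ depends only on $Z_1,\ldots,Z_{i-1}$.

We first condition on $\mathcal G$. Let $\nu_i$ be the conditional distribution of $Z_i$, and let $g_i(z)$ be the integral of $\Psi_i(z)$ against $\nu_1\otimes\cdots\otimes\nu_{i-1}$. Then $g_i=1$ on $[0,t]$, and for $z>t$,

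$$
g_{i+1}(z)=g_i(z)+\frac1z\int_{[0,z]}g_i\,d\nu_i.
$$

We claim that $g_i\ge1$ on $[0,A_i]$, where $A_i$ is given by Lemma 2.2. This holds for $i=1$. Suppose it holds for $i$, and let $z\le A_{i+1}$. If $z\le\max\{t,A_i\}$ then $g_{i+1}(z)\ge g_i(z)\ge1$. Otherwise, by (1),

$$
g_{i+1}(z)\ge\frac{\nu_i([0,A_i])}{z}\ge\frac{A_{i+1}}{z}\ge1.
$$

This proves the claim. By conditional independence and (1),

$$
\mathbb E[\Psi_n(Z_n)\mid\mathcal G]=\int g_n\,d\nu_n\ge\nu_n([0,A_n])\ge A_{n+1},
$$

and so $\mathbb P(T\le t)\le\mathbb E[\Psi_n(Z_n)]$.

We now evaluate this expectation using the assumption that $Z_1,\ldots,Z_n$ are i.i.d. $\mathcal U([0,1])$. Let $\psi_i(z)=\mathbb E[\Psi_i(z)]$. By (7), for $z>t$,

$$
\psi_{i+1}(z)=\psi_i(z)+\frac1z\int_0^z\psi_i(s)\,ds.
$$

For $u\in[0,L]$, let $h_i(u)=t^{-1}\int_0^{te^u}\psi_i(z)\,dz$. Then

$$
h_1(u)=1,\qquad h_{i+1}(u)=h_i(u)+\int_0^uh_i(v)\,dv.
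$$

Pascal's rule gives $h_n(u)=\sum_{j<n}\binom{n-1}{j}u^j/j!$. Finally, $\mathbb E[\Psi_n(Z_n)]=\int_0^1\psi_n(z)\,dz=t\,h_n(L)$. ∎

Together, the two propositions give our main result.

**Theorem 3.4.** *For $n\ge1$, $t\in(0,1)$ and $L=\log(1/t)$,*

$$
t\sum_{j=0}^{n-1}\frac{L^j}{j!}\le p_n(t)\le t\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{L^j}{j!}\le4^{n-1}t^{2/3}.\tag{8}
$$

*Consequently:*

*(i) $p_2(t)=t+t\log(1/t)$;*

*(ii) for fixed $n$, $p_n(t)\sim t\log^{n-1}(1/t)/(n-1)!$ as $t\to0$;*

*(iii) as $n\to\infty$, $p_n(c^{-n})\to1$ if $1<c<e$, and $p_n(c^{-n})\to0$ if $c>8$.*

*Proof.* As $m\to\infty$, the right side of (4) converges in distribution to a product of $n$ independent uniform variables. This product has the distribution of $e^{-\Gamma_n}$, where $\Gamma_n$ is a sum of $n$ independent standard exponential variables. Hence

$$
p_n(t)\ge\mathbb P(\Gamma_n\ge L)=t\sum_{j<n}L^j/j!.
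$$

The second inequality in (8) is Proposition 3.3. The third follows from $L^j/j!\le3^je^{L/3}$ and the binomial theorem.

Parts (i) and (ii) follow by comparing the two sums. The first half of (iii) follows from the law of large numbers for $\Gamma_n$, and the second half from the last bound in (8). ∎

## 4. Limited independence

In this section we consider weaker checks on the synthetic PIT values. Histograms drawn for each $Z_i$ assess synthetic calibration to order $1$, and adding pairwise scatter plots assesses it to order $2$.

With the variables of Lemma 2.2, define a measure on $\mathcal G$ by $Q(B)=\mathbb E[A_{n+1}\mathbf 1_B]$. Then $Q\le\mathbb P$, and $Q$ has total mass $\mathbb P(T\le t)$. If $Z_i$ is uniform then (1) gives, for $s\in[0,1]$,

$$
\mathbb E[A_{i+1}\mathbf 1(A_i\le s)]\le\mathbb P(Z_i\le s)=s.\tag{9}
$$

For order $1$, this inequality leads to the exact answer.

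**Theorem 4.1.** *For $n\ge1$ and $t\in(0,1)$,*

$$
p_{n,1}(t)=\min\{1,(n!\,t)^{1/n}\}.
$$

*Proof.* Upper bound: Suppose that each $Z_i$ is uniform and that $p=\mathbb P(T\le t)>0$. For $0<v<p$, let $q_i(v)=\inf\{s:Q(A_i\le s)\ge v\}$. The event $B_i=\{A_i\le q_i(v)\}$ has $Q(B_i)\ge v$. Taking $i=n$ in (9) gives $q_n(v)\ge v$. For $i<n$, (9) gives

$$
q_i(v)\ge\int_{B_i}A_{i+1}\,dQ\ge\int_0^1\big(v-Q(A_{i+1}\le s)\big)^+\,ds=\int_0^vq_{i+1}(u)\,du.
$$

By induction, $t=q_1(v)\ge v^n/n!$. Now let $v$ increase to $p$.

Lower bound: Fix $m\ge2$. For $j\ge1$ and $c\in\{0,\ldots,m\}$, let

$$
b_j(c)=m^{-j}\binom{c+j-1}{j}.
$$

Then $b_j(0)=0$ and $b_1(c)=c/m$. For $j\ge2$ we have $b_j(m)<1$ and $b_j(c)-b_j(c-1)=b_{j-1}(c)/m$.

Let $W\sim\mathcal U([0,1])$ and $C=\lceil mW\rceil$. For $i<n$ and $j=n+1-i$, let $R_i$ have density $m$ on $(b_j(C-1),b_j(C)]$ and spread its remaining mass uniformly over $(b_j(m),1]$. The expected density of $R_i$ is $1$ on $(0,b_j(m)]$. It is constant on $(b_j(m),1]$, so it equals $1$ there too. In Lemma 2.3, every $Z_i$ is therefore uniform.

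Since $R_i(b_j(C))=b_{j-1}(C)$ and $W\le b_1(C)$, equation (3) gives $T\le b_n(C)$. As $m\to\infty$ we have $b_n(C)\to W^n/n!$, and this limit has the continuous distribution function in the statement. ∎

For intermediate orders we can determine the power of $t$.

**Theorem 4.2.** *For each $n\ge2$ there is a constant $C_n$ such that, for $1\le k<n$ and $t\in(0,1)$,*

$$
2^{-n}\,t^{k/n}\le p_{n,k}(t)\le C_n\,t^{k/n}.
$$

The proof is in the Appendix. Thus full independence of the synthetic PIT values is needed to keep the tail probability within a power of $\log(1/t)$ of its nominal value. Independence of every $n-1$ of them is not enough.

## 5. Subsequences of forecasts

In this section we first find what is gained by testing subsequences. We then show that a long synthetically calibrated sequence can contain an approximation to any given sequence of continuous, strictly increasing forecasts.

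Say that a subsequence $(F_{i_1},\ldots,F_{i_l})$ has *gaps at most $d$* if $i_{j+1}-i_j\le d$ for $1\le j\le l$, where $i_{l+1}=n+1$. We regard it as a forecast sequence for $Y$ in its own right.

**Proposition 5.1.** *Let $1\le d\le n$ and $t\in(0,1)$. Over sequences of length $n$ in which every subsequence with gaps at most $d$ is synthetically calibrated, the supremum of $\mathbb P(T\le t)$ is exactly $p_{\lceil n/d\rceil}(t)$.*

*Proof.* Let $r=\lceil n/d\rceil$. The subsequence $(F_1,F_{1+d},\ldots,F_{1+(r-1)d})$ has gaps at most $d$, which gives the upper bound.

Conversely, let $(G_1,\ldots,G_r)$ be synthetically calibrated, and put $F_i=G_{\ell(i)}$, where $\ell(i)=r+1-\lceil(n+1-i)/d\rceil$. Then $\ell(1)=1$ and $\ell(n+1)=r+1$, and $\ell$ increases by $0$ or $1$ across any gap of at most $d$. A subsequence with gaps at most $d$ is therefore a final segment of $(G_1,\ldots,G_r)$ with some terms repeated, and so it is synthetically calibrated. ∎

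In the worst case, then, testing all of these subsequences controls the lower tail of $T$ no better than testing one thinned sequence. For $n\ge2$, taking $d=n-1$ tests every subsequence except $(F_1)$ itself, and still leaves a supremum of $t+t\log(1/t)$.

We now turn to approximation. Call a random sequence $(R_1,\ldots,R_l)$ of strictly increasing revisions *neutral* if $\mathbb E[\prod_iR_i(s_i)]=\prod_is_i$ for all $s_1,\ldots,s_l\in[0,1]$. Setting some of the $s_i$ equal to $1$ and expanding products shows that this is equivalent to

$$
\mathbb E\Big[\prod_{i\in S}\big(R_i(s_i)-s_i\big)\Big]=0\quad\text{for all non-empty }S\subset\{1,\ldots,l\}\text{ and all }s_i.\tag{10}
$$

**Lemma 5.2.** *Let $\eta\in(0,1/2)$. There is an integer $l$ such that, for all distinct $a,b\in[0,1]$, there is a neutral sequence of length $l$, depending measurably on $(a,b)$, whose composition $H$ satisfies:*

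*(i) $H$ fixes every point that is not strictly between $a$ and $b$;*

*(ii) if $\eta\le(x-a)/(b-a)\le1$ then $\mathbb P(|H(x)-b|\le\eta)\ge1-\eta$.*

*Proof.* Run the recursion (5) with $m=4$, starting from the constant $T_{l+1}=1-\eta$. The sequence $(R_1,\ldots,R_l)$ is neutral, by the argument of Proposition 3.2. We have $T_1\le\prod_{i\le l}(J_i/3)$ and $\mathbb E[\log(J_i/3)]=\frac14\log(24/81)<0$. For large $l$, therefore, $\mathbb P(T_1\le\eta)\ge1-\eta$. On this event, $R_l\circ\cdots\circ R_1$ maps $[\eta,1]$ into $[1-\eta,1]$.

Let $\tau(u)=a+(b-a)u$. Replace $R_i$ by the map that equals $\tau\circ R_i\circ\tau^{-1}$ between $a$ and $b$, and equals $I$ elsewhere. This is a strictly increasing revision whether $a<b$ or $a>b$. Its displacement at $\tau(u)$ is $(b-a)(R_i(u)-u)$, so (10) is preserved. Properties (i) and (ii) follow. ∎

Using this lemma, a forecaster can move the quantiles of the forecast into position one at a time, with no input beyond the target and some private randomisation. We write $\|\cdot\|$ for the supremum norm.

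**Proposition 5.3.** *Let $G_1,\ldots,G_r$ be random continuous, strictly increasing distribution functions, and let $\varepsilon\in(0,1)$. There are non-random integers $1=n_1<\cdots<n_r=n$ and random continuous, strictly increasing distribution functions $F_1=G_1,F_2,\ldots,F_n$ such that $Z_1,\ldots,Z_{n-1}$ are i.i.d. $\mathcal U([0,1])$ and*

$$
\mathbb P\Big(\max_{j\le r}\|F_{n_j}-G_j\|>\varepsilon\Big)\le\varepsilon.\tag{11}
$$

*For $i\le n_j$, $F_i$ depends only on $G_1,\ldots,G_j$ and on auxiliary variables independent of $G_1,\ldots,G_r$.*

*Proof.* Fix an integer $N\ge2/\varepsilon$ and let $\delta=\varepsilon/(2rN)$. Starting from $F_1=G_1$, we treat the targets $G_2,\ldots,G_r$ in turn. For the target $G_j$, let $y_q=G_j^{-1}(q/N)$, and carry out the following stage for $q=1,\ldots,N-1$.

Let $F$ be the latest forecast, let $x=F(y_q)$ and let $b=q/N$. If $x\le b$, let $a=F(y_{q-1})$, interpreted as $0$ when $q=1$. If $x>b$, let $a=1$. Since $F$ is strictly increasing, the ratio $(x-a)/(b-a)$ lies in $(0,1]$. Choose a constant $\eta<\min\{\delta,1/N\}$ so small that this ratio is below $\eta$ with probability at most $\delta$. Using new independent randomisation, apply the revisions of Lemma 5.2 to $F$ one after another, and append the resulting forecasts to the sequence.

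Call the stage *successful* if its last forecast takes a value at $y_q$ that differs from $q/N$ by less than $1/N$. Each stage is successful with probability at least $1-2\delta$. There are fewer than $rN$ stages, so all are successful with probability at least $1-\varepsilon$.

Suppose that they all are. At the start of stage $q$ we then have $F(y_{q-1})\le\min\{a,b\}$, so that stage does not change the values at $y_1,\ldots,y_{q-1}$. The last forecast made for the target $G_j$, which we call $F_{n_j}$, therefore satisfies $|F_{n_j}(y_q)-q/N|<1/N$ for every $q$. By monotonicity, $\|F_{n_j}-G_j\|\le2/N\le\varepsilon$. This proves (11).

Each stage has non-random length, and its revisions are neutral conditionally on $G_1,\ldots,G_r$ and all earlier stages. Taking conditional expectations from the last stage back to the first shows that the whole sequence of revisions is neutral. By Lemma 2.3, $Z_1,\ldots,Z_{n-1}$ are i.i.d. $\mathcal U([0,1])$. ∎

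Proposition 5.3 applies to the version of the test that ignores the observation, described at the end of [10]. A small translation lets us include any given observation.

**Theorem 5.4.** *Let $G_1,\ldots,G_r$ be continuous, strictly increasing forecasts for a real-valued observation $Y$, with any joint distribution, and let $\varepsilon\in(0,1)$. There are a synthetically calibrated sequence $(F_1,\ldots,F_n)$ of forecasts for $Y$ and non-random integers $1=n_1<\cdots<n_r\le n$ such that (11) holds.*

*Proof.* Let $\delta=\varepsilon/5$. Continuous distribution functions are uniformly continuous, so there is a constant $\sigma>0$ such that, with probability at least $1-\delta$,

$$
\|G_j(\cdot+h)-G_j\|\le\delta\quad\text{for all }|h|\le\sigma\text{ and }j\le r.\tag{12}
$$

Let $G_{r+1}$ be a Normal distribution function with mean $Y$ that gives probability $1-\delta$ to $[Y-\sigma,Y+\sigma]$. Apply Proposition 5.3 to $G_1,\ldots,G_{r+1}$ with tolerance $\delta$, obtaining $F'_1,\ldots,F'_n$. Let $Y'=(F'_n)^{-1}(W)$, where $W$ is a new independent uniform variable. Then $(F'_1,\ldots,F'_n)$ is synthetically calibrated for $Y'$.

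Put $F_i(y)=F'_i(y+Y'-Y)$. Translating all the forecasts and the observation by the same amount leaves every synthetic PIT value unchanged. Hence $(F_1,\ldots,F_n)$ is synthetically calibrated for $Y$.

When $\|F'_n-G_{r+1}\|\le\delta$, the conditional probability that $|Y'-Y|>\sigma$ is at most $3\delta$. So with probability at least $1-5\delta$ we have (12), $|Y'-Y|\le\sigma$ and $\max_j\|F'_{n_j}-G_j\|\le\delta$. On this event, $\|F_{n_j}-G_j\|\le2\delta$ for every $j\le r$. ∎

## 6. Binary observations

In this section we show that no miscalibration can be concealed exactly when there are only two outcomes. The case $n=1$ is due to Gneiting and Ranjan (Theorem 2.12 in the arXiv version of [6]), and the first half of our proof is a multivariate form of their argument.

**Theorem 6.1.** *Let $Y$ take values in $\{0,1\}$, and let $F_1,\ldots,F_n$ be forecasts supported on $\{0,1\}$. Then $(F_1,\ldots,F_n)$ is synthetically calibrated if and only if it is auto-calibrated.*

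*Proof.* Only the forward implication is new. Let $P_i=F_i(0)$ for $i\le n+1$, and let $D_i=P_{i+1}-P_i$. We must show that $\mathbb E[D_i\mid P_1,\ldots,P_i]=0$ for each $i\le n$.

Given $\mathcal G$, the variable $Z_i$ is uniform on $[0,P_i]$ with probability $P_{i+1}$, and uniform on $[P_i,1]$ otherwise. Since $Z_i$ has no atom at $0$ or $1$, we have $D_i=0$ almost surely on $\{P_i\in\{0,1\}\}$. It follows that

$$
\mathbb P(Z_i\le s\mid\mathcal G)=s+D_i\,\kappa(P_i,s),\qquad\kappa(p,s)=\min\Big\{\frac sp,\frac{1-s}{1-p}\Big\},
$$

where we set $\kappa(p,s)=0$ for $p\in\{0,1\}$. For non-empty $S\subset\{1,\ldots,n\}$, conditional independence and synthetic calibration give

$$
\mathbb E\Big[\prod_{i\in S}D_i\,\kappa(P_i,s_i)\Big]=\mathbb E\Big[\prod_{i\in S}\big(\mathbf 1(Z_i\le s_i)-s_i\big)\Big]=0.
$$

Let $h$ be smooth with compact support in $(0,1)$, and let $g(p)=p(1-p)h(p)$. Integration by parts gives $h(p)=-\int_0^1\kappa(p,s)g''(s)\,ds$. By Fubini's theorem, $\mathbb E[\prod_{i\in S}D_ih_i(P_i)]=0$ for all such functions $h_i$. Products of these functions determine finite signed measures on $(0,1)^S$. Writing $P_S=(P_i)_{i\in S}$, we conclude that

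$$
\mathbb E\Big[h(P_S)\prod_{i\in S}D_i\Big]=0\quad\text{for every bounded measurable }h.\tag{13}
$$

Now fix $i$, and let $M=\{j<i:D_j\ne0\}$. We claim that for every $S\subset\{1,\ldots,i-1\}$ and every bounded $\sigma(P_1,\ldots,P_i)$-measurable variable $H$,

$$
\mathbb E[D_iH\,\mathbf 1(M=S)]=0.\tag{14}
$$

We use downward induction on $|S|$, so assume (14) for all proper supersets of $S$. Let $\Pi=\prod_{j\in S}D_j$ and let $\epsilon>0$. On $\{M=S\}$, each of $P_1,\ldots,P_i$ equals the first term at or after it whose index lies in $S\cup\{i\}$. There is therefore a bounded measurable $h$ such that

$$
\Pi\,h(P_{S\cup\{i\}})=H\,\mathbf 1(|\Pi|>\epsilon)\quad\text{on }\{M=S\}.
$$

Since $\Pi=0$ unless $M\supset S$, equation (13) for the set $S\cup\{i\}$ gives

$$
0=\sum_{S'\supset S}\mathbb E\big[D_i\,\Pi\,h(P_{S\cup\{i\}})\,\mathbf 1(M=S')\big].
$$

The terms with $S'\ne S$ vanish by the inductive assumption. Hence $\mathbb E[D_iH\,\mathbf 1(|\Pi|>\epsilon)\mathbf 1(M=S)]=0$. As $\Pi\ne0$ on $\{M=S\}$, letting $\epsilon\to0$ proves (14). Summing (14) over $S$ completes the proof. ∎

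*Remark.* Theorem 6.1 fails for three outcomes, for every $n$. Gneiting and Ranjan give a forecast on three outcomes that has a uniform PIT value but is not auto-calibrated (Table 3 in the arXiv version of [6]), and we may repeat that forecast $n$ times.

## 7. Examples

We illustrate the construction of section 3, the size of the bounds, and the approximation result.

**Example 7.1.** Let $F_1$ be the $\mathcal U([0,1])$ distribution function. Let $W\sim\mathcal U([0,1])$, and let $J$ be independent of $W$ and uniform on $\{1,2\}$. Let $F_2$ have density $2$ on $((J-1)W/2,JW/2]$, density $1$ on $(W,1]$, and density $0$ elsewhere. Let $Y=JW/2$.

Then $Z_2=F_2(Y)=W$ and $\mathbb E[F_2\mid W]=F_1$, so $Z_1$ and $Z_2$ are i.i.d. $\mathcal U([0,1])$. However, $\mathbb P(T\le t)=3t/2$ for $t\le1/2$. The observation falls below the median of the first forecast with probability $3/4$. By Theorem 3.4(i), the supremum of $\mathbb P(T\le t)-t$ over all $t$ and all synthetically calibrated pairs is $1/e$.

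**Example 7.2.** Take $t=0.01$. Theorem 3.4 gives

$$
p_2(t)\approx0.056,\qquad0.162<p_3(t)<0.209,\qquad p_5(t)>0.51,\qquad p_{10}(t)>0.98.
$$

The lower bounds are approached with a standard Normal first forecast and with positive densities throughout. If only the uniformity of each synthetic PIT value is required, Theorem 4.1 gives $p_{2,1}(t)\approx0.141$, $p_{3,1}(t)\approx0.391$ and $p_{5,1}(t)=1$.

**Example 7.3.** Let $G_1$, $G_2$ and $G_3$ be the distribution functions of $N(0,1)$, $N(100,1)$ and $N(0,100)$. Consider a forecaster who receives no information at all. By Proposition 5.3, this forecaster can start from $G_1$ and, with probability at least $0.99$, pass within $0.01$ of $G_2$ and finish within $0.01$ of $G_3$ in the supremum norm. The synthetic PIT values between adjacent forecasts are exactly i.i.d. $\mathcal U([0,1])$.

## 8. Discussion

We have measured the gap between auto-calibration and the property that the synthetic PIT values are independent and uniform. For binary observations there is no gap. For real-valued observations, each additional forecast allows one more factor of $\log(1/t)$ in the far tail of the first forecast's PIT value, and no more than that. When the length is unrestricted, subsequences can approximate any continuous, strictly increasing forecasts.

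These results do not affect the size of the test in [10]. Nor do they conflict with the equivalence proved there, in which each $Z_i$ must be independent of $F_1,\ldots,F_i$. They show how much is lost by replacing that condition with independence from the other synthetic PIT values. This supports Wilkinson and Ferro's suggestion of testing the stronger condition. Where many sequences are available, the ordinary PIT values at long lead times should also be examined directly.

Two questions remain open. We have not found $p_n(t)$ exactly for $n\ge3$, and Theorem 3.4(iii) does not decide the behaviour of $p_n(c^{-n})$ for $e\le c\le8$. We also do not know whether, for a fixed number of outcomes greater than two, synthetic calibration forces $\mathbb P(T\le t)\to0$ as $t\to0$ uniformly in $n$.

## Appendix: Additional proofs

*Proof of Lemma 2.2.* For a distribution function $F$, let $y_t=\sup\{y:F(y)\le t\}$. Let $v_t=(t-F_-(y_t))/(F(y_t)-F_-(y_t))$ if $F$ jumps at $y_t$, and let $v_t=1$ otherwise. Proposition 3.2 of [10] states that $v_t\in[0,1]$, that $Z(F,y_t,v_t)=t$, and that for every distribution function $G$,

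$$
\int_{\mathbb R}\int_0^1\mathbf 1(Z(F,y,v)\le t)\,dv\,dG(y)=Z(G,y_t,v_t).
$$

Take $F=F_1$, so that $y_t$ and $v_t$ are $\mathcal G$-measurable, and let $A_i=Z(F_i,y_t,v_t)$. Then $A_1=t$, and taking $G=F_{n+1}$ gives $A_{n+1}=\mathbb P(T\le t\mid\mathcal G)$.

The function $Z(F_i,y,v)$ is non-decreasing in the lexicographic order on $(y,v)$. Writing $X=F_{i+1}^{-1}(U_{i+1})$, we therefore have $Z_i\le A_i$ on the event

$$
\{X<y_t\}\cup\{X=y_t,\ V_i\le v_t\}.
$$

Given $\mathcal G$, this event has probability $Z(F_{i+1},y_t,v_t)=A_{i+1}$. ∎

*Proof of Lemma 2.3.* Each of $F_1,\ldots,F_n$ is a continuous distribution function, so $F_i(F_i^{-1}(u))=u$ for $u\in(0,1)$. Each $R_i^{-1}$ maps $(0,1)$ into itself, and $R_i^{-1}(u)\le s$ if and only if $u\le R_i(s)$. It follows that $F_{i+1}^{-1}=F_i^{-1}\circ R_i^{-1}$ for $i<n$. This gives the expressions for $Z_1,\ldots,Z_n$ and $T$, and the same equivalence gives (2) and (3). ∎

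*Proof of Theorem 4.2.* Upper bound: Consider a sequence that is synthetically calibrated to order $k$. By (9) with $s=0$, we have $A_{i+1}=0$ almost surely on $\{A_i=0\}$. So $A_1,\ldots,A_n$ are positive $Q$-almost everywhere.

For non-negative integers $a_1,\ldots,a_n$ with $a_1=\lfloor\log(1/t)\rfloor$, let

$$
B_a=\{e^{-a_i-1}<A_i\le e^{-a_i}\text{ for all }i\le n\}.
$$

Then $\mathbb P(T\le t)=\sum_aQ(B_a)$. Put $a_{n+1}=0$ and $d_i=a_i-a_{i+1}$, so that $d_1+\cdots+d_n=a_1$. For any set $S$ of $k$ indices, (1) and conditional independence give

$$
\prod_{i\in S}e^{-a_i}=\mathbb P(Z_i\le e^{-a_i}\text{ for all }i\in S)\ge\mathbb E\Big[\mathbf 1_{B_a}\prod_{i\in S}A_{i+1}\Big]\ge Q(B_a)\prod_{i\in S}e^{-a_{i+1}-1}.
$$

In the last step, the factor $A_{n+1}$ is already present if $n\in S$, and otherwise it can be inserted because $A_{n+1}\le1$. Thus $Q(B_a)\le\exp(k-\sum_{i\in S}d_i)$.

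Let $S$ index the $k$ largest $d_i$, and let $\rho=\max_id_i-\min_id_i$. Since $1\le k<n$,

$$
\sum_{i\in S}d_i-\frac{ka_1}{n}=\frac1n\sum_{i\in S}\sum_{j\notin S}(d_i-d_j)\ge\frac\rho n.
$$

Every $d_i$ lies within $\rho$ of $a_1/n$, so at most $(2\rho+1)^n$ vectors $a$ have a given value of $\rho$. Also $e^{-ka_1/n}\le e\,t^{k/n}$ and $k+1\le n$. Therefore

$$
\mathbb P(T\le t)\le e^{n}\,t^{k/n}\sum_{\rho=0}^\infty(2\rho+1)^ne^{-\rho/n},
$$

and the series converges.

Lower bound: We choose a product density for $(Z_1,\ldots,Z_n)$ that forces $T\le t$, and then cancel its low-order terms by mixing. This way of restoring $k$-wise independence is familiar for random bits; see [1].

Let $\lambda=t^{-1/n}$ and $x_i=t\lambda^{i-1}$, so that $x_1=t$ and $x_{n+1}=1$. For $i\le n$, let $1+f_i$ be the probability density on $[0,1]$ that equals $\lambda$ on $[0,x_i]$ and is constant on $(x_i,1]$. Then $\int f_i=0$ and $|f_i|\le\lambda$. Write $f_S(z)=\prod_{i\in S}f_i(z_i)$, with $f_\emptyset=1$. Let $\alpha=2^{-n}\lambda^{-k}$ and

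$$
h=\frac1{1-\alpha}\Big(1-\alpha\sum_{|S|\le k}f_S\Big).
$$

The function $h$ is non-negative and integrates to $1$ over $[0,1]^n$. It is constant on each of $2^n$ boxes, so it is a finite mixture of product densities. The same is true of

$$
\alpha\prod_{i=1}^n\big(1+f_i(z_i)\big)+(1-\alpha)h(z)=1+\alpha\sum_{|S|>k}f_S(z),\tag{15}
$$

and every $k$-dimensional marginal of this density is uniform.

Select one component of the mixture at random, according to its weight. Let $R_1,\ldots,R_{n-1}$ be its first $n-1$ marginal distribution functions, and draw $W$ from its last marginal. In Lemma 2.3, $(Z_1,\ldots,Z_n)$ then has density (15).

With probability $\alpha$ we select the component $\prod_i(1+f_i)$. In that case $R_i(x_i)=x_{i+1}$ for $i<n$ and $W\le x_n$, so $T\le t$ by (3). Hence $p_{n,k}(t)\ge\alpha=2^{-n}t^{k/n}$. ∎
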